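# The Balanced User Assignment Problem: Complexity of Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract** Schmidt and Singh [13] show that the balanced facility location problem and its user assignment subproblem are $\mathcal{NP}$-hard. Their heuristics finish with a local search that reassigns one user at a time. We prove that finding even a local optimum of this search is $\mathcal{PLS}$-complete when the number of facilities is part of the input and the data are encoded in binary. This remains true if every facility can hold the whole population and all preferences are arbitrarily close to $1/2$. We obtain the same result for single-job moves under the sum of squared loads on unrelated machines, and for pure Nash equilibria of weighted singleton congestion games with linear delays and player-specific additive constants. Two special cases mark the limits of this lower bound. With sufficient capacity and preferences that do not depend on the facility, one greedy pass finds a local optimum. With two facilities, a suitable pivoting rule reaches one from any feasible assignment of $n$ users in $O(n^4)$ reassignments.

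**Keywords** facility location problem · local search · PLS-completeness · load balancing · congestion games

**Mathematics Subject Classification** 90C27 · 90C59 · 68Q17

## 1 Introduction

We study the quadratic location model that Schmitt and Singh [14] introduced to plan closures of recycling centers. Schmidt and Singh [13] call it the Balanced Facility Location Problem (BFLP). Once the set $S$ of open facilities is fixed, what remains is their Balanced User Assignment Problem (BUAP).

In their notation, user $i\in I$ has population $U_i>0$ and preference $0<P_{ij}<1$ for facility $j\in S$. It adds the weight $W_{ij}=U_iP_{ij}$ to that facility, whose capacity is $C_j$. Writing an assignment as a map $\sigma:I\to S$, the BUAP is

$$
\min_\sigma\; z(\sigma)=\sum_{j\in S}C_j\Big(1-\frac{\Lambda_j}{C_j}\Big)^2
\quad\text{s.t.}\quad \Lambda_j=\sum_{i:\sigma(i)=j}W_{ij}\le C_j\quad\forall j\in S. \tag{1}
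$$

An instance has *sufficient capacity* if $C_j\ge\sum_iW_{ij}$ for all $j$, so that every assignment is feasible. This special case, the SCUAP, is $\mathcal{NP}$-hard already for two facilities [13, Theorem 2.1].

A *reassignment* moves one user to another facility. It is *improving* if it preserves feasibility and strictly lowers $z$. A feasible assignment with no improving reassignment is a *local optimum*. The experiments in [13] favor reassignments over swaps, and the BFLP heuristics tested there all end with a reassignment search. That search stops at a time limit or after enough improvement. A natural strengthening would be to guarantee a local optimum in polynomial time. We show that no algorithm can do so, unless every problem in the class $\mathcal{PLS}$ of polynomial local search problems [9] is solvable in polynomial time.

Results for related models do not suggest this outcome. For the makespan on identical machines, single-job moves reach a local optimum quickly [2], and so do swaps on two machines [11]. Assignments that no selfish job wishes to leave are computable in polynomial time on related machines [7] and on identical machines with assignment restrictions [8]. For min-sum scheduling objectives, the quality of local optima is studied in [3].

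The closest hardness results that we know use richer moves. Dumrauf, Monien and Tiemann [4] prove $\mathcal{PLS}$-completeness for makespan scheduling when a step may relocate a sufficiently large constant number of jobs. The reductions for congestion games in [1,6] let a player use many resources at once. Mavronicolas et al. [10] study congestion games with player-specific additive constants. They give a potential for weighted games with linear delays, and prove $\mathcal{PLS}$-completeness for network games. We prove it when every player merely chooses one of two resources.

Our contributions are the following:

(i) we show that finding a local optimum of the SCUAP is $\mathcal{PLS}$-complete, even with nearly uniform preferences (Theorem 2.2);

(ii) we prove the same for the two-choice congestion games just described (Theorem 2.1) and for squared loads on unrelated machines (Corollary 2.1);

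(iii) we give polynomial-time procedures for sufficient capacity with facility-independent preferences (Proposition 3.1), and for two facilities with any capacities, given a feasible start (Theorem 3.1).

Section 2 proves the lower bounds, Section 3 presents the two procedures, and Section 4 lists open questions.

## 2 Complexity

### 2.1 Background

All numbers in an instance are rational and encoded in binary. A $\mathcal{PLS}$-reduction maps instances of one problem to instances of another, and maps every local optimum of the image back to a local optimum of the original, both in polynomial time [9]. We use three problems.

**Definition 2.1** The Local Sufficient Capacity User Assignment Problem (`Local-SCUAP`)

*Instance:* An instance of model (1) with integer capacities and sufficient capacity.

*Task:* Find an assignment that admits no improving reassignment.

**Definition 2.2** The Two-Choice Problem (`TCP`)

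*Instance:* Users $i$ with sizes $a_i>0$ and facilities $j$ with slopes $c_j>0$. Each user has two *allowed* facilities and a *fee* $\kappa_{ij}$ at each. The *pressure* of a user $k$ located at $j$ is $c_ja_k$. The *price* of $j$ for user $i$ is its fee plus the pressure of the other users there:

$$\pi_{ij}(\sigma)=\kappa_{ij}+\sum_{k\ne i:\,\sigma(k)=j}c_ja_k .$$

*Task:* Find a *stable* assignment, in which every user is at an allowed facility and its other allowed facility is not strictly cheaper.

The `TCP` asks for a pure Nash equilibrium of a weighted singleton congestion game with linear delays and player-specific additive constants. Indeed, a user's own pressure can be absorbed into its fee. Negative fees are harmless, since both fees of a user may be shifted equally. As in [10], the function

$$
\Phi(\sigma)=\sum_i a_i\kappa_{i\sigma(i)}+\sum_j c_j\sum_{i<k:\,\sigma(i)=\sigma(k)=j}a_ia_k \tag{2}
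$$

changes by $a_i$ times the change in price when user $i$ moves. Hence the `TCP` belongs to $\mathcal{PLS}$.

**Definition 2.3** The Local Maximum Cut Problem (`Local-MaxCut`)

*Instance:* A graph $(V,E)$ with positive integer edge weights $w_e$.

*Task:* Find $b\in\{0,1\}^V$ such that flipping a single $b_v$ cannot increase the total weight of the edges $uv$ with $b_u\ne b_v$.

**Lemma 2.1** ([12]) *`Local-MaxCut` is $\mathcal{PLS}$-complete.*

We first show that small differences in preferences can reproduce arbitrary fees.

**Proposition 2.1** *Fix a rational $\gamma\in(0,1/2)$. The `TCP` is $\mathcal{PLS}$-reducible to `Local-SCUAP` restricted to instances with*

$$
|P_{ij}-\tfrac12|\le\gamma\quad\text{and}\quad \sum_{k\in I}U_k\le\gamma C_j\qquad\forall i\in I,\ j\in S. \tag{3}
$$

*Proof.* Multiplying all sizes and fees, or all slopes and fees, by a positive number preserves stability. We may therefore assume that the data are integers. For every facility $j$ not allowed for $i$, let $\kappa_{ij}$ be an integer exceeding every possible price at an allowed facility. Then (2) is defined for all assignments. If an assignment is not stable, some reassignment lowers $\Phi$ by at least one.

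Put $k_{ij}=2\kappa_{ij}-c_ja_i$. Let $H$ be the largest of $\sum_ia_i$, the numbers $c_j$, and the numbers $|k_{ij}|$. Let $1/\varepsilon$ be the smallest multiple of $\prod_jc_j$ that exceeds $2H^4/\gamma$. We keep the users and facilities, and set:

- $U_i\leftarrow 2a_i$;
- $P_{ij}\leftarrow \frac12(1-\varepsilon k_{ij}/2)$;
- $C_j\leftarrow 1/(\varepsilon c_j)$.

These numbers have polynomial length, and the capacities are integers. Condition (3) holds because $|P_{ij}-\frac12|\le\varepsilon H/4$ and $\gamma C_j>2H^3$. It implies sufficient capacity.

For an assignment $\sigma$, let $L_j=\sum_{\sigma(i)=j}a_i$ and $K_j=\sum_{\sigma(i)=j}a_ik_{ij}$. Then

$$2\Phi=\sum_j(c_jL_j^2+K_j),\qquad \Lambda_j=L_j-\varepsilon K_j/2. \tag{4}$$

Expanding $z=\sum_j(C_j-2\Lambda_j+\Lambda_j^2/C_j)$ gives

$$
z=\sum_jC_j-2\sum_ia_i+2\varepsilon\Phi+\varepsilon^2R,
\qquad R=\sum_jc_j\big(\varepsilon K_j^2/4-L_jK_j\big).
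$$

Since $|K_j|\le HL_j$ and $\varepsilon H\le1$, we have $|R|\le2H^4$. A reassignment that lowers $\Phi$ by at least one therefore changes $z$ by at most $-2\varepsilon+4\varepsilon^2H^4<0$. Thus every local optimum of $z$ is stable. □

### 2.2 The construction

We now reduce `Local-MaxCut` to the `TCP`. Assume $E\ne\emptyset$, order the vertices, and orient every edge arbitrarily.

Each vertex becomes a user, and each edge becomes a chain of three users that tells one endpoint where the other is. On its own, a chain can rest in a position that hides an improving flip. We therefore add a controller of much smaller users. It computes an improving vertex and steers the chains at that vertex.

Circuits with geometrically decreasing weights, and weak biases on otherwise indifferent variables, are established tools in $\mathcal{PLS}$-reductions [5,12,15]. The difficulty here is that a bias can only be placed on a facility, where it acts on all users alike. We overcome this by moving each chain in two stages.

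**Vertices.** Each $v\in V$ has a facility $f_v$ of slope $8/A$ and a *vertex user* of size $A$, where $A$ is fixed below. This user has fee $0$ at $f_v$ and fee $4d_v/A$ at a private facility, where $d_v=\sum_{e\ni v}w_e$. A *private* facility has slope one and is allowed for no other user. We set $b_v=1$ if the vertex user is at $f_v$, and $b_v=0$ otherwise.

**Chains.** Each edge $e=(u,v)$ has two *relay* facilities $p_e,q_e$ of slope $4/w_e$, and three *chain users*:

| Chain user | Size | Left facility (fee 0) | Right facility | Fee on the right |
|---|---|---|---|---|
| 1 | $w_e$ | $f_u$ | $p_e$ | $-3\delta/2$ |
| 2 | $2w_e$ | $p_e$ | $q_e$ | $\delta/2-\rho_q$ |
| 3 | $w_e$ | $q_e$ | $f_v$ | $5\delta/2+\rho_q$ |

Let $y_k=1$ if chain user $k$ is on the right, and $y_k=0$ otherwise.

Each relay is also allowed for one *sensor* and four *toll users*, defined below. A toll user exerts pressure $\delta$ at its relay, and the two sensors exert pressures $\rho_p$ and $\rho_q$. Let $\tau_p,\tau_q$ count the toll users at the two relays, and let $h_p,h_q\in\{0,1\}$ indicate whether the sensors are there. These quantities depend on $e$, which we suppress.

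**Intended behavior.** Let $s(b)$ be the first vertex whose flip increases the weight of the cut $b$, if there is one. The *mode* of $e=(u,v)$ is

- *push*, if $s(b)=v$ and $b_u=1$;
- *pull*, if $s(b)=u$ and $b_v=0$;
- *idle*, in all other cases.

The controller will enforce Table 1.

Table 1: Positions of the sensors and toll users of an edge.

| Row | Mode | $y_2$ | $(h_p,h_q)$ | $(\tau_p,\tau_q)$ |
|---|---|---|---|---|
| 1 | idle | any | (0,1) | (2,2) |
| 2 | push | 0 | (0,1) | (1,0) |
| 3 | push | 1 | (1,1) | (4,3) |
| 4 | pull | 0 | (0,1) | (4,3) |
| 5 | pull | 1 | (0,0) | (1,0) |

**The controller.** The controller consists of modules $t=1,\dots,N$ with scales $\alpha_t=\eta^t$, where $\eta$ is fixed below. Module $t$ has a facility of slope $16/\alpha_t$, called its *post*, and a user of size $\alpha_t$, called its *probe*. The probe has fee $\theta$ at the post and fee $0$ at one *watched* facility. The *output* of the module is $1$ if the probe is at the post, and $0$ otherwise.

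A *follower* of a module is a user with fee $0$ at that module's post and fee $1$ at a *target* facility. There are four kinds of modules. In the last three, the watched facility is a new facility of slope $1/\alpha_t$, called the *junction*.

- The *input module* of $v$ watches $f_v$ and has $\theta=4$.
- A *gate module* has $\theta=5$ and two earlier modules, possibly equal, as inputs. For each input it contains a follower of that input, of size $2\alpha_t$, whose target is the junction. It also contains a *keeper* of size $6\alpha_t$, with fee $0$ at the junction and fee $3/2$ at a private facility.
- The *$p_e$-module* has $\theta=17$ and one earlier module as input. It contains a follower of that input, of size $16\alpha_t$, whose target is the junction. It also contains the sensor of $p_e$, of size $2\alpha_t$, with fee $0$ at the junction and fee $10$ at $p_e$.
- The *$q_e$-module* is built in the same way, except that $\theta=1$ and its sensor has fee $6$ at the junction and fee $0$ at $q_e$.

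We show below that a gate module computes the NOR of its inputs. The modules appear in this order:

1. The input modules.
2. A NOR circuit that computes from $b$, for every edge $e$, the bits "$e$ is in push mode" and "$e$ is not in pull mode".
3. The $p_e$-modules and $q_e$-modules, with these two bits as their respective inputs.
4. A NOR circuit that computes, for every edge and $k=1,\dots,4$, whether the values of $\tau_p$ and $\tau_q$ prescribed by Table 1 are at least $k$. For $y_2$ it uses the negated output of the $p_e$-module in push mode, and the output of the $q_e$-module in pull mode.

The eight toll users of an edge are followers of the eight modules that produce these last bits. Each has size $\alpha_{N+1}=\eta^{N+1}$ and has the corresponding relay as its target.

**Constants.** Let $F$ be the total number of followers, and set $\eta=1/(512F)$. This determines $\delta=4\alpha_{N+1}/w_e$, $\rho_p$ and $\rho_q$ for each edge. Let $A$ be the smallest positive integer for which $8/A$ times the total size of all non-vertex users is below $\delta/2$ for every edge. Both circuits evaluate polynomial-time functions, so the whole instance can be constructed in polynomial time.

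Three bounds hold whenever all users are at allowed facilities.

- **(B1)** The followers at the post of module $t$ exert total pressure at most $(16/\alpha_t)\cdot16F\alpha_{t+1}=1/2$.
- **(B2)** The sensor and toll users at a relay exert total pressure at most $8\eta+16\eta<1$.
- **(B3)** The non-vertex users at $f_v$ exert total pressure below $\delta/2<1$, for the $\delta$ of every edge.

### 2.3 Analysis

**Lemma 2.2** *In every stable assignment, every edge conforms to Table 1.*

*Proof.* We treat each kind of user in turn.

*Followers.* At its target, a follower meets pressure at most $9$ in a gate module, at most $3$ in a sensor's module, and less than $13$ at a relay. Its price there lies in $[1,14]$. By (B1), its price at the post is at most $1/2$ if the probe is absent, and at least $16$ otherwise. So it is at its target exactly when the module it follows has output $1$.

*Probes.* By (B1), a probe's price at its post lies in $[\theta,\theta+1/2]$. The output is thus $0$ if the other users at the watched facility exert pressure below $\theta$, and $1$ if they exert at least $\theta+1$. The vertex user exerts pressure $8$ at $f_v$. By (B3), the input module of $v$ therefore has output $b_v$.

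*Keepers.* A keeper's price at the junction is at most $1$ if neither follower is there, and at least $2$ otherwise. It is therefore at the junction exactly when both inputs are $0$. The probe then meets pressure at least $6$, and otherwise at most $4$. Hence the module computes NOR, and by induction the first circuit is evaluated correctly.

*Sensors.* By (B2), a sensor meets pressure in $[8,13)$ at its relay if chain user 2 is there, and in $[0,5)$ otherwise.

Consider the sensor of $p_e$. Outside push mode its follower is absent from the junction. Its price there is at most $1<10$, so $h_p=0$. In push mode that price lies in $[16,17]$. Its price at $p_e$ is at least $18$ if $y_2=0$, and below $15$ if $y_2=1$. So $h_p=y_2$. The probe meets pressure $18$ or $16$, respectively, and the output is $1-y_2$.

Consider the sensor of $q_e$. Outside pull mode its follower is at the junction. Its price there is at least $22>13$, so $h_q=1$. In pull mode that price lies in $[6,7]$. Its price at $q_e$ is below $5$ if $y_2=0$, and at least $8$ if $y_2=1$. So $h_q=1-y_2$. The probe meets pressure $0$ or $2$, respectively, and the output is $y_2$.

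This proves the column $(h_p,h_q)$. It also shows that the second circuit receives the true value of $y_2$ whenever it uses it. The toll users follow the outputs of that circuit, which proves the last column. □

Each edge at a vertex $v$ has exactly one chain user for which $f_v$ is allowed. The next lemma shows that these users report correctly to the selected vertex.

**Lemma 2.3** *Consider a stable assignment for which $s=s(b)$ exists, and an edge $e$ with endpoints $s$ and $s'$. Then a chain user of $e$ is at $f_s$ if and only if $b_{s'}=1$.*

*Proof.* Let $e=(u,v)$, and put $y_0=b_u$ and $y_4=1-b_v$. Let $D_k$ be the price on the right minus the price on the left for chain user $k$. By construction,

$$
\begin{aligned}
D_1&=8(1-y_0-y_2)+t_1, & t_1&=(\tau_p-\tfrac32)\delta+\rho_ph_p-\nu_u,\\
D_2&=4(1-y_1-y_3)+t_2, & t_2&=(\tau_q-\tau_p+\tfrac12)\delta-\rho_ph_p-\rho_q(1-h_q),\\
D_3&=8(1-y_2-y_4)+t_3, & t_3&=(\tfrac52-\tau_q)\delta+\rho_q(1-h_q)+\nu_v .
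\end{aligned}
\tag{5}
$$

Here $\nu_u$ and $\nu_v$ are the pressures of the other non-vertex users at $f_u$ and $f_v$. By (B3), both lie in $[0,\delta/2)$. Stability and (5) give two rules:

- if $t_k>0$ and one of $y_{k-1},y_{k+1}$ is $0$, then $y_k=0$;
- if $t_k<0$ and one of $y_{k-1},y_{k+1}$ is $1$, then $y_k=1$.

We must show that $y_3=y_0$ if $s=v$, and that $y_1=y_4$ if $s=u$. We apply Lemma 2.2 in each mode.

*Idle.* Either $s=v$ and $y_0=0$, or $s=u$ and $y_4=0$. Row 1 gives $t_1=\delta/2-\nu_u$, $t_2=\delta/2$ and $t_3=\delta/2+\nu_v$. All are positive, so the zero propagates along the chain, and $y_1=y_2=y_3=0$.

*Push.* Here $s=v$ and $y_0=1$. Suppose $y_2=0$. Row 2 gives $t_1=-\delta/2-\nu_u$ and $t_2=-\delta/2$. Then $y_1=1$ and hence $y_2=1$, a contradiction. So $y_2=1$. Row 3 gives $t_3=-\delta/2+\nu_v<0$, and therefore $y_3=1$.

*Pull.* Here $s=u$ and $y_4=1$. Suppose $y_2=0$. Row 4 gives $t_3=-\delta/2+\nu_v<0$ and $t_2=-\delta/2$. Then $y_3=1$ and hence $y_2=1$, a contradiction. So $y_2=1$. Row 5 gives $t_1=-\delta/2-\nu_u$, and therefore $y_1=1$. □

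Equation (5) explains the two stages. Whatever the controller does, $t_1+t_2+t_3=3\delta/2+\nu_v-\nu_u>0$. No single setting can bias all three chain users to the right.

**Theorem 2.1** *The `TCP` is $\mathcal{PLS}$-complete.*

*Proof.* By Lemma 2.1, it suffices to show that the cut $b$ of every stable assignment is locally optimal. Suppose not, and let $s=s(b)$. Let $X$ be the total weight of the edges joining $s$ to vertices $s'$ with $b_{s'}=1$.

By Lemma 2.3, the chain users at $f_s$ have total size $X$. The only other non-vertex user that can be there is a probe, whose size is below $1/2$. For the vertex user of $s$, the price at $f_s$ minus the price at its private facility is thus

$$\frac8A\Big(X+\beta-\frac{d_s}2\Big)\qquad\text{for some }\beta\in[0,\tfrac12). \tag{6}$$

Flipping $s$ increases the weight of the cut. If $b_s=1$, this means $X>d_s/2$. Then (6) is positive, and the vertex user prefers to leave $f_s$. If $b_s=0$, it means $X<d_s/2$, so $X\le d_s/2-1/2$ by integrality. Then (6) is negative, and the vertex user prefers to enter $f_s$. Both cases contradict stability. □

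We can now state our main result.

**Theorem 2.2** *For every fixed rational $\gamma\in(0,1/2)$, `Local-SCUAP` is $\mathcal{PLS}$-complete, even on instances that satisfy (3). The same holds for every neighborhood that contains all reassignments and can be searched in polynomial time.*

*Proof.* Every assignment is feasible, $z$ is computable in polynomial time, and the neighborhood can be searched in polynomial time. This gives membership. Hardness follows from Theorem 2.1 and Proposition 2.1, since a local optimum for a larger neighborhood admits no improving reassignment. □

Theorem 2.2 covers reassignments combined with swaps, and moves of any fixed number of users. It does not cover swaps alone, for which placing all users at one facility is trivially locally optimal.

The hard instances are also consistent with distance decay. For $\gamma\le1/10$, the numbers $-\ln P_{ij}$ differ by a factor of less than two, so they extend to a metric on $I\cup S$.

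The hardness transfers to a standard scheduling objective.

**Corollary 2.1** *Consider minimizing the sum of squared machine loads on unrelated machines, where the number of machines is part of the input. Finding a schedule that no move of a single job improves is $\mathcal{PLS}$-complete.*

*Proof.* Membership is clear. Take the integer `TCP` instance and the numbers $k_{ij}$ and $H$ from the proof of Proposition 2.1. Now let $\varepsilon=1/(5H^4)$, and compute rationals $g_j>0$ with $|g_j^2-c_j|\le\varepsilon$. Job $i$ takes time $g_ja_i(1+\varepsilon k_{ij}/2)$ on machine $j$.

For every $j$, add a job that takes time $1/(\varepsilon g_j)$ on $j$ and time $T$ elsewhere. Moving it to $j$ saves at least $T^2$, at a cost bounded by a linear function of $T$. For a large enough $T$ of polynomial length, every local optimum therefore has each added job on its own machine.

By (4), the objective of such a schedule is

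$$\sum_j\Big(\frac1{\varepsilon g_j}+g_j\big(L_j+\varepsilon K_j/2\big)\Big)^2=\text{constant}+2\Phi+R',$$

where $|R'|\le2\varepsilon H^4+\frac94\varepsilon H^2<1$. A move that lowers $\Phi$ by at least one thus lowers the objective. Hence every local optimum is stable, and Theorem 2.1 applies. □

## 3 Algorithms for two special cases

### 3.1 Preferences that do not depend on the facility

Theorem 2.2 holds for every small $\gamma>0$, but the problem becomes easy at $\gamma=0$. More generally, suppose that $P_{ij}=P_i$ for all $j$, a case also considered in [14]. The largest-first argument of Fotakis et al. [7] then applies with a small change.

**Proposition 3.1** *If capacity is sufficient and $W_{ij}=W_i$ for all $i,j$, then a local optimum can be found with $O(|I|\log|I|+|I||S|)$ arithmetic operations.*

*Proof.* Take the users in nonincreasing order of $W_i$. Assign each to a facility that minimizes $(2\Lambda_j+W_i)/C_j$ for the current loads.

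Now let $\Lambda$ denote the final loads. Consider a user $i$ at facility $j$, the last user $l$ assigned to $j$, and a facility $k\neq j$. Since $W_l\le W_i$ and loads only grow,

$$\frac{2\Lambda_j-W_i}{C_j}\le\frac{2\Lambda_j-W_l}{C_j}\le\frac{2\Lambda_k+W_l}{C_k}\le\frac{2\Lambda_k+W_i}{C_k}.$$

Moving $i$ to $k$ changes $z$ by $W_i$ times the difference between the last term and the first. This is nonnegative. □

### 3.2 Two facilities

The $\mathcal{NP}$-hardness proof in [13] needs only two facilities. We show that local optima are easy to reach in that case, for arbitrary weights and capacities.

Let $n=|I|$, and let $r_j=C_j-\Lambda_j\ge0$ be the residual capacities, so that $z=r_1^2/C_1+r_2^2/C_2$. Call a move from facility 1 to facility 2 *forward*, and the opposite move *backward*. A user $i$ at facility 2 has an improving backward move exactly when $r$ lies in

$$
Q_i=\Big\{r\ge0:\ r_1\ge W_{i1},\ \ \frac{W_{i1}(2r_1-W_{i1})}{C_1}>\frac{W_{i2}(2r_2+W_{i2})}{C_2}\Big\}.
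$$

Exchanging the two facilities gives the condition for a forward move.

Membership in $Q_i$ is preserved when $r_1$ grows and $r_2$ shrinks. On each level curve $\Gamma_\zeta=\{r\ge0:z=\zeta\}$, the sets $Q_i\cap\Gamma_\zeta$ are therefore nested. We write $i\preceq k$ if $Q_i\cap\Gamma_\zeta\subseteq Q_k\cap\Gamma_\zeta$ at the current objective value $\zeta$. This is a total preorder. It can be computed in polynomial time by comparing roots of quadratic equations.

**Procedure 1** `ordered reassign`

```
Input: an instance of model (1) with two facilities; a feasible assignment.
Output: a local optimum.
1: while an improving reassignment exists do
2:     if some backward move is improving
3:         move a ≼-largest user at facility 2 backward.
4:     else
5:         among users with an improving forward move, move a ≼-smallest.
6: return the assignment.
```

**Theorem 3.1** *With two facilities, Procedure 1 reaches a local optimum from any feasible assignment in $O(n^4)$ improving reassignments.*

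*Proof.* The move in line 3 is improving because the sets are nested.

We first bound how often $\preceq$ changes. The sets $Q_i$ are defined by at most $2n$ lines and the two axes. Each of these is an axis, is vertical, or has positive slope, so it meets each $\Gamma_\zeta$ at most once. Call $\zeta$ *critical* if two distinct lines meet on $\Gamma_\zeta$. There are $O(n^2)$ critical values. On an interval without critical values, the same lines meet $\Gamma_\zeta$ in the same order, so $\preceq$ is constant. As $z$ strictly decreases, the moves split into $O(n^2)$ *epochs*, each with a fixed preorder.

Fix an epoch, and split it into maximal *runs* of moves in one direction. A run has at most $n$ moves. A forward move raises $r_1$ and lowers $r_2$, so it never makes another forward move newly improving. By line 5, the users of a forward run therefore move in $\preceq$-nondecreasing order.

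Consider a forward run followed by a backward move in the same epoch. Let $i$ be its last user, and let $k$ be the user that then moves backward. At that moment $r\in Q_k$. Also $r\notin Q_i$, because undoing the move of $i$ would increase $z$. Hence $i\prec k$, and every user of the run is strictly below $k$. In particular, the run does not increase the $\preceq$-maximum of the users at facility 2, and $k$ attains this maximum.

Let $k_1,k_2,\dots$ be the users obtained in this way from successive forward runs of the epoch. Backward moves do not increase the maximum either, so $k_1\succeq k_2\succeq\cdots$. Suppose $k_a=k_b$ with $a<b$. Then $k_a$ moved forward in some run $c$ with $a<c\le b$. This gives $k_a\prec k_c$, a contradiction.

These users are thus distinct, so an epoch has $O(n)$ runs and $O(n^2)$ moves. Summing over the epochs proves the theorem. □

## 4 Conclusion

The $\mathcal{NP}$-hardness results of [13] leave open whether an efficient heuristic can always return an assignment that no single reassignment improves. Theorem 2.2 rules this out unless all of $\mathcal{PLS}$ is solvable in polynomial time. Under sufficient capacity the difficulty comes from the preferences: the task is easy without them, and arbitrarily small ones make it $\mathcal{PLS}$-complete.

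Our instances use numbers of widely differing magnitudes, and large numbers cannot be avoided. With integer weights and capacities, we have $z\le\sum_jC_j$, and each improving reassignment lowers $z$ by at least $1/\max_jC_j^2$. The search is then pseudo-polynomial. Our result is a worst-case limit and does not conflict with the fast running times observed in [13].

Two questions remain open here. The first is the complexity of finding a local optimum for a fixed number of facilities greater than two. The second is whether hardness persists when preferences decay with Euclidean distance in the plane.
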